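# What Can a Coordinator Without Authority Deploy? Limits of Talk and Roadmaps for New Internet Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A profitable Internet architecture can stay undeployed because ISPs fail to coordinate. Ye, Xie, Lui and Calvert predict that uncoordinated ISPs maximize a potential function, and they propose a coordinator with binding contracts as the remedy. This paper asks what a coordinator can achieve by communication and scheduling alone.

We study supermodular potential games in which a non-deployer earns zero, and perturb them slightly. At each deployment date, some ISP becomes unable to deploy with probability at most $\varepsilon$, and each ISP gains a state-dependent amount of at most $\varepsilon$ from the others' deployment. For every $\varepsilon>0$ we construct perturbations under which the following hold in *every* Nash equilibrium of *every* communication protocol.

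1. With one deployment date, no ISP outside the largest potential maximizer deploys.
2. Suppose each ISP has one chance to deploy and receives its private signal when its wave opens. Then $T$ waves achieve no more than a subsidy of $T-1$ times each ISP's largest dependence on a single partner. On uniform networks with a fixed path length, lowering the deployment threshold by a constant factor takes linearly many waves.
3. On a single path of $k$ identical ISPs, with $T$ dates, unrestricted timing and new signals at each date, nobody deploys if the benefit-cost ratio is below $\lfloor k^{1/T}\rfloor$.

## I. Introduction

Architectures such as IPv6 and DiffServ pay off only when several ISPs along a path upgrade together. Ye, Xie, Lui and Calvert [1] model the upgrade decision as a potential game. In their model, an architecture that needs $k$ ISPs per path is fully deployed only if its benefit is at least $k$ times its cost. They design a coordinator that overcomes this barrier through binding quotes, and they observe that a real coordinator lacks authority over most ISPs. What such a body can do is collect pledges, announce a launch day and publish a roadmap.

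Consider the example of [1]. Three ISPs lie on one path. Each pays 3 to upgrade, and each earns 4 if all three do. The benefit-cost ratio is $4/3$, well below the threshold of 3. A simple remedy suggests itself: ask each ISP whether it is ready, and launch only if all say yes.

Now suppose that an ISP gains a little from the others' upgrades even when it does not upgrade. An ISP that cannot upgrade will then say yes too. So will an ISP that holds back because it doubts a partner. This is Aumann's objection to pre-play agreements [2].

A coordinator has many other options, however. It can ask for detailed reports and cross-check them. It can launch at random and send private recommendations. It can even reward an honest "no" by having confident ISPs deploy anyway. We therefore ask:

- *Can any communication protocol reliably lower the deployment threshold?*
- *How much does it help to spread deployment over several publicly observed dates?*

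Our contributions concern supermodular potential games in which non-deployers earn zero:

- We construct one arbitrarily small perturbation that defeats all protocols at once (Section III). With a single deployment date, talk therefore adds nothing to the worst-case guarantee of silence. This remains true when the coordinator has authority over some of the ISPs.
- We bound the value of any roadmap that gives each ISP one chance to deploy, when signals arrive as each wave opens (Section IV).
- On a single path with new signals at each date, we show that no bounded number of dates removes the dependence on path length, whatever the timing rules (Section V).

The perturbations are worst-case constructions with state-dependent spillovers. Section VI gives two simple mechanisms that mark the limits of these results. Section VII discusses related works and Section VIII concludes. All proofs are in the appendix.

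## II. System Model

### A. The Architecture Deployment Game

Let $N$ be a set of $n$ ISPs, and let $S$ be the set that eventually deploys. ISP $i$ has *base payoff* $d_i(S)$ if $i\in S$, and $0$ otherwise. We write $S\cup i$ for $S\cup\{i\}$.

**Assumption 1.** There is a supermodular function $\Phi:2^N\to\mathbb R$ such that
$$d_i(S)=\Phi(S\cup i)-\Phi(S\setminus i).$$

Thus each $d_i$ is nondecreasing. The maximizers of a supermodular function are closed under union, so there is a largest one.

The game of [1] satisfies Assumption 1 when revenue is supermodular, routes are fixed and the old architecture loses no revenue. Our main example is its *full-participation case*. Flow $f$ gains $\Delta_f\ge0$ once all its critical ISPs $C_f$ deploy, and they share this gain equally. ISP $i$ has launching cost $c_i>0$. Then
$$\Phi(S)=\sum_{f:\,C_f\subseteq S}\frac{\Delta_f}{|C_f|}-\sum_{i\in S}c_i. \tag{1}$$
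Here $\Phi(N)\ge\Phi(\emptyset)$ exactly when the benefit-cost ratio $\sum_f\Delta_f/\sum_i c_i$ is at least
$$\gamma=\frac{\sum_f\Delta_f}{\sum_f\Delta_f/|C_f|}.$$

### B. The Coordinator

There are $T$ dates, and each has three steps.

1. **Signals.** A state is drawn, and ISPs receive private signals about it.
2. **Talk.** The ISPs and the coordinator communicate.
3. **Deployment.** ISPs decide simultaneously whether to deploy. Deployment is irreversible and public.

A *protocol* specifies the talk. It may use private or public messages from countable sets, randomization, and any number of rounds, provided it ends almost surely. Messages are free, and an ISP's available messages do not depend on its signal. The coordinator is committed to its protocol and does not observe the state or the signals.

**• Authority.** The coordinator may dictate the deployment decisions of a set $H\subseteq N$, possibly empty. Every other ISP can always decline. There are no transfers.

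**• Timing.** We consider three regimes.

- *Launch day.* There is one date, at which everyone may deploy.
- *Roadmap.* Before each date's signals, the coordinator publicly names a wave of ISPs outside $H$ that it has not named before. The choice may depend on everything it has seen. Only the wave receives signals, and only the wave and $H$ may deploy at that date.
- *Unrestricted timing.* ISPs may deploy at any date. The coordinator may also bar chosen ISPs from a date after hearing the messages.

The *public history* consists of the deployments and the named waves so far.

### C. Small Doubts

**Definition 1 ($\varepsilon$-perturbation).** For each date and public history, a perturbation specifies a distribution over countably many states $\omega$ and the signals in each state. Given the public history, the state is drawn independently of the past. Payoffs change in two ways.

- **Blocking.** Some signals make the recipient permanently unable to deploy. The probability that anyone receives such a signal at this date is at most $\varepsilon$.
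- **Spillovers.** For each $i\ne j$ that deploys at this date, ISP $j$ receives an extra $\sigma_{ji}(\omega)\ge0$, whatever $j$ does. We require $\sum_i\sigma_{ji}(\omega)\le\varepsilon$.

An *equilibrium* is a Nash equilibrium, possibly mixed, among the ISPs outside $H$. Our impossibility results therefore also cover all refinements. The protocol may be designed with full knowledge of the perturbation.

## III. Analyzing a Launch Day

The following lemma is the main tool.

**Lemma 1.** Fix a date and a public history. Let $W\subseteq N\setminus H$ be a set of ISPs that can deploy only at this date and receive no later spillovers. Let $\Psi:2^W\to\mathbb R$ be supermodular, with largest maximizer $K$. For every $\varepsilon>0$ there is an $\varepsilon$-perturbation of this date, depending only on $\Psi$ and $\varepsilon$ and affecting only $W$, with the following property.

Take any protocol and any equilibrium that reaches this history with positive probability, and let $S$ be the set of deployers in $W$. If almost surely every $i\in S$ has base payoff at most $\Psi(S)-\Psi(S\setminus i)$, then $S\subseteq K$ almost surely.

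**Theorem 1.** Suppose Assumption 1 holds, and consider a launch day with authority over $H$. Let $D$ be the largest maximizer of $S\mapsto\Phi(H\cup S)$ over $S\subseteq N\setminus H$.

(a) For every $\varepsilon>0$ there is an $\varepsilon$-perturbation such that, in every equilibrium of every protocol, almost surely no ISP outside $H\cup D$ deploys.

(b) Suppose $D$ is the only maximizer, and the coordinator orders $H$ to deploy and holds no talk. There is a constant $C$ such that every $\varepsilon$-perturbation has an equilibrium in which exactly $H\cup D$ deploys with probability at least $1-C\varepsilon$.

Part (a) is the new result. Part (b) follows from Ui's argument [7] and shows that (a) is exact. Once the coordinator has used its authority, communication secures no further ISP.

The idea behind (a) is as follows. Each ISP has a random clock, and its signal is the time of its next tick after an unknown present time. ISPs with early signals are blocked, and doubt spreads to those with later signals. When the ISP that ticks now reports its *following* tick, the reports look exactly like honest reports one step later. Cross-checking therefore cannot expose this lie. The proof chains such lies together to connect the states where deployment fails to those where it succeeds.

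**Corollary 1.** In the full-participation case with $H=\emptyset$, suppose the benefit-cost ratio is below $\gamma$. Under the perturbation of Theorem 1(a), full deployment has probability zero in every equilibrium of every protocol.

**Case 1: Three ISPs on a path.** In the opening example, $\Phi(S)<0$ for every nonempty $S$. Under the perturbation nobody deploys, however they talk. Yet with probability at least $1-\varepsilon$, all three are able to deploy and would profit by doing so together.

## IV. Deployability Under Roadmaps

Waves let early deployers set off later ones. The size of this effect depends on how much one ISP matters to another. For $j\notin H$, define
$$J_j=\max_{i\notin H\cup j}\ \max_{S\supseteq H}\ \big[d_j(S\cup i)-d_j(S\setminus i)\big],$$
with $J_j=0$ if there is no such $i$. For $z\ge0$ and $S\subseteq N\setminus H$, let
$$\Phi^z(S)=\Phi(H\cup S)+z\sum_{j\in S}J_j.$$

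**Theorem 2.** Suppose Assumption 1 holds, and let $D_T$ be the largest maximizer of $\Phi^{T-1}$. For every $\varepsilon>0$ there is an $\varepsilon$-perturbation such that, for every roadmap with $T$ waves, every protocol and every equilibrium, almost surely no ISP outside $H\cup D_T$ deploys.

In words, each extra wave is worth at most a subsidy of $J_j$ to ISP $j$. This holds even if the waves are chosen adaptively and all ISPs talk at every date.

**Corollary 2.** In the full-participation case, let $a_j=\sum_{f:\,j\in C_f}\Delta_f/|C_f|$ be ISP $j$'s revenue under full deployment. Suppose that:

- every flow with a critical ISP outside $H$ has at least $k$ such ISPs;
- for distinct $i,j\notin H$, the flows critical to both supply at most a fraction $\alpha$ of $a_j$.

If
$$a_j\Big(\frac1k+(T-1)\alpha\Big)<c_j\qquad\text{for all }j\notin H,$$
then $D_T=\emptyset$.

**Case 2: Uniform networks.** Take $H=\emptyset$, equal costs, and one equally valuable flow for every set of $k\ge2$ ISPs. Then $\alpha=(k-1)/(n-1)$. At a benefit-cost ratio $r\in(1,k)$, any deployment under the perturbation requires
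$$T\ \ge\ 1+\Big(\frac1r-\frac1k\Big)\frac{n-1}{k-1}.$$
Proposition 2 below shows that $n$ waves suffice. For fixed $k$ and $r$, the required number of waves is therefore $\Theta(n)$.

**Case 3: Authority over the core.** Let $H$ contain every transit ISP, and let each flow join two different edge ISPs. Suppose each edge ISP would earn 1.5 times its cost, and no other edge ISP accounts for more than 0.1% of that revenue. Under the perturbation, no roadmap with at most 167 waves gets any edge ISP to deploy.

## V. Extension: Unrestricted Timing

Theorem 2 does not cover a coordinator that postpones a hesitant ISP after hearing from it. An ISP that may deploy later has a real stake in the outcome, and the coordinator can use that stake to reward honesty. On a single path, a barrier nevertheless remains.

**Theorem 3.** Consider $k$ ISPs and $H=\emptyset$. Each pays $1$ if it deploys and earns $r>1$ if all have deployed by date $T$. Suppose
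$$r<\lfloor k^{1/T}\rfloor.$$
For every $\varepsilon>0$ there is an $\varepsilon$-perturbation with finitely many states such that, under unrestricted timing, almost surely nobody deploys in any equilibrium of any protocol.

A fixed benefit-cost ratio therefore needs $\Omega(\log k)$ dates. The bound is exact for $T=1$ by Theorem 1(b). We do not know the exact threshold for general $T$.

## VI. Mechanisms That Enhance Deployability

Two elementary mechanisms show what the impossibility results depend on. The first adds a small amount of enforcement to a launch day. The coordinator collects pledges and announces whether everyone pledged. If so, an ISP that then fails to deploy forfeits a deposit.

**Proposition 1.** Suppose $d_i(\emptyset)\le0<d_i(N)$ for all $i$, and the deposit is at least $\varepsilon$. Every $\varepsilon$-perturbation has an equilibrium in which all ISPs deploy whenever none is blocked.

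The deposit need only cover the spillover, which may be far below the launching cost. If there are no spillovers, no deposit is needed, so they are essential to Theorem 1(a).

The second mechanism is the bandwagon of Farrell and Saloner [14].

**Proposition 2.** Suppose $d_i(N)>0$ for all $i$, and use a fixed roadmap with one ISP per wave. For all sufficiently small $\varepsilon$, every $\varepsilon$-perturbation has an equilibrium with full deployment with probability at least $1-n\varepsilon$.

## VII. Related Works

The deployment game, the threshold $\gamma$ and the problem of limited authority come from Ye et al. [1]. Avramopoulos [19] studies mechanisms such as insurance for Internet technology adoption.

Aumann [2] argued that a promise to cooperate carries no information if the speaker wants the others to cooperate in any case. The closest formal work is by Baliga and Morris [3]. For two-player games with one-sided private information, they give conditions under which cheap talk changes nothing, and they also examine two-sided examples. The idea that a non-investor imitates an investor comes from these papers. Baliga and Sjöström [4] show that talk can succeed despite such incentives. Dai and Merotto [18] ask, in a different setting, when a mediator can convey information at all. To our knowledge, Theorem 1(a) is the first result to confine all communication equilibria [10] of a many-player game to the potential maximizer.

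Without communication, the spread of small doubts is well understood [5], [6], as is the role of the potential [7], [21]. Oyama and Takahashi [8] build contagious information structures from random orders. Morris, Oyama and Takahashi [9] also allow small payoff perturbations, as we do. Our clocks are related to perfect foresight dynamics [12] and to its interpretation as incomplete information [13]. Summing incentive constraints with weights is a standard duality method [11]. The new step is to design the signals and spillovers so that this sum rules out every protocol.

Sequential adoption is studied in [14], and Gale [15] relates delay to the number of players. Mathevet and Steiner [16] obtain invariance results for dynamic global games, and Park et al. [17] study delay in a two-stage global game. Theorem 2 gives a quantitative bound for finite networks with adaptive waves and arbitrary talk.

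## VIII. Conclusion

When non-deployers earn zero and the potential is supermodular, the prediction of [1] survives, in the worst case over small perturbations, all communication before a launch day. One-chance roadmaps improve on it only to the extent that individual ISPs matter to one another. By contrast, a deposit that covers the spillovers makes a pledge credible.

Three questions remain open: the exact value of unrestricted timing, the case of commonly known positive spillovers, and games in which rerouting breaks supermodularity.

## Appendix

### A. Proof of Lemma 1

Label the ISPs of $R=W\setminus K$ as $0,\dots,q-1$. For $V\subseteq R$, put
$$\psi(V)=\Psi(K\cup V)-\Psi(K),\qquad \psi_i(V)=\psi(V\cup i)-\psi(V\setminus i).$$
Since $K$ is the largest maximizer, $\psi(V)<0$ for $V\neq\emptyset$. By supermodularity each $\psi_i$ is nondecreasing, and a deployer $i\in R$ has base payoff at most $\psi_i(S\cap R)$. If $q\le1$, no perturbation is needed. Assume $q\ge2$ and let $B=\max_{i,V}|\psi_i(V)|$.

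**Step 1: Clock rates.** For $\lambda\in(0,\infty)^R$, let $E_j$ be independent exponential variables with rates $\lambda_j$, and set
$$u_i(\lambda)=\mathbb E\,\psi_i(\{j:E_j>E_i\}).$$
We claim that some $\lambda$ has $u_i(\lambda)<0$ for all $i$.

For $\beta>0$, the map $y\mapsto u\big((e^{-\beta y_j})_j\big)$ is continuous from $[-B,B]^R$ to itself. By Brouwer's theorem it has a fixed point $y^\beta$. Choose $\beta\to\infty$ along a sequence with $y^\beta\to y^*$, and let $V$ be the set of largest coordinates of $y^*$.

For $i\in V$ and $j\notin V$ we have $\lambda_i/\lambda_j\to0$. So with probability tending to one, the members of $V$ have the $|V|$ largest clocks. On that event, $\sum_{i\in V}\psi_i(\{j:E_j>E_i\})$ telescopes to $\psi(V)$. Hence
$$|V|\max_i y_i^*=\psi(V)<0.$$
Every coordinate of $y^\beta$ is therefore negative for some large $\beta$, which proves the claim. Fix such a $\lambda$, and fix $\xi>0$ with $u_i(\lambda)+\xi<0$ for all $i$.

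**Step 2: Ticks.** Let $\tau>0$. Independently for each integer $m$, declare $m$ a *tick* of ISP $j=m\bmod q$ with probability $1-e^{-\tau\lambda_j}$. For $\theta\in\mathbb Z$, let $x_j(\theta)$ be the first tick of $j$ at or after $\theta$. The coordinates of $x(\theta)$ are distinct. Define
$$e_i(x)=\psi_i(\{j:x_j>x_i\})+\xi,$$
$$A_i(\theta)=\sum_{t\le\theta}\mathbf 1\{x_i(t)=x_i(\theta)\}\,e_i(x(t)),$$
$$w_i(\theta,x)=-\mathbb E[A_i(\theta)\mid x(\theta)=x].$$
We claim that for small $\tau$ there is a finite $\bar w>0$ with
$$0\le w_i(\theta,x)\le\bar w\qquad\text{for all }i,\theta,x. \tag{2}$$

The indicator in $A_i(\theta)$ says that $i$ has no tick in $[t,\theta)$. In that case, every $j$ with a tick in $[t,\theta)$ has $x_j(t)<x_i(t)$. Let $V_t$ be the set of ISPs with no tick in $[t,\theta)$. By monotonicity of $\psi_i$,
$$A_i(\theta)\le\bar A_i(\theta):=\sum_{t\le\theta}\mathbf 1\{i\in V_t\}\big(\psi_i(V_t)+\xi\big).$$
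The right side depends only on ticks before $\theta$, so it is independent of $x(\theta)$.

The events $j\in V_t$ are independent across $j$. Their probabilities are $e^{-\tau\lambda_jn_j}$, where $n_j$ is within $1$ of $(\theta-t)/q$. As $\tau\to0$, convergence of Riemann sums with exponential tails gives
$$\frac{\tau\lambda_i}{q}\,\mathbb E\bar A_i(\theta)\ \longrightarrow\ \int_0^\infty\lambda_ie^{-\lambda_iy}\,\mathbb E\big[\psi_i(\{j\ne i:E_j>y\})+\xi\big]\,dy=u_i(\lambda)+\xi<0.$$
The expectation depends on $\theta$ only modulo $q$. One small $\tau$ therefore makes all $w_i$ nonnegative.

Also, $|A_i(\theta)|\le(B+\xi)\,|\{t\le\theta:i\in V_t\}|$. This bound is independent of $x(\theta)$ and has uniformly bounded mean. This proves (2).

**Step 3: The perturbation.** Fix a positive integer $\Theta$. The states are the pairs $(\theta,x)$ with $\theta<\Theta$ and $\max_jx_j\ge0$. Give such a state the weight $\mathbb P(x(\theta)=x)$. ISP $j\in R$ observes $x_j$ and is blocked if $x_j<0$. Nobody else receives a signal.

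The states with $\theta\ge0$ have total weight $\Theta$ and contain no blocked ISP. Those with $\theta<0$ have a finite total weight that does not depend on $\Theta$, because waiting times for ticks have geometric tails. Normalize the weights to probabilities, and take $\Theta$ large enough that the blocking probability is at most $\varepsilon$.

Let $\kappa=\varepsilon/(q\bar w)$, and choose $\delta\in(0,1)$ with
$$\delta B\,(1/\kappa+2q)<\xi. \tag{3}$$
For distinct $i,j\in R$, set
$$\sigma_{ji}(\theta,x)=\kappa\,\mathbf 1\{x_j=\theta\}\,\delta^{\,x_i-\theta-1}\,w_i(\theta,x).$$
All other spillovers are zero. If $x_j=\theta$, then $x_i\ge\theta+1$. By (2), this is an $\varepsilon$-perturbation.

**Step 4: Two deviations.** Fix a protocol and an equilibrium, and condition on the public history. Let $f_i(x)$ be the probability that $i$ deploys when the signals are $x$. This averages over earlier private information, which is independent of the current state. It does not depend on $\theta$, and it vanishes when $x_i<0$. Put
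$$\phi_i(\theta)=\delta^{x_i(\theta)}f_i(x(\theta))\in[0,1].$$

Each signal $m$ belongs to one ISP, namely $m\bmod q$. Using the unnormalized weights, let $F(m)$ be the weight of the event that this ISP receives $m$ and deploys. Let $U(m)$ be its weighted base payoff on that event. Then $U(m)\le BF(m)$, and both vanish for $m<0$. Define
$$Q=\sum_{m\ge0}\delta^mF(m)=\sum_i\sum_{\theta<\Theta}\mathbb E\,\phi_i(\theta),\qquad 
I=\sum_i\sum_{\theta<\Theta}\mathbb E\big[\phi_i(\theta)\,e_i(x(\theta))\big].$$
Here and below, $\mathbb E$ is over the ticks. All sums converge absolutely, by Step 2 and because $\sum_{\theta\le\Theta}\mathbb P(x_i(\theta)\ge0)<\infty$. We must show that $Q=0$.

*Declining.* On signal $m$, an ISP can talk as prescribed and then decline. Its spillover is unchanged, so $U(m)\ge0$. A deployer $i$ has base payoff at most
$$\psi_i(S\cap R)\le e_i(x)-\xi+2B\,|\{j\in S\cap R:x_j<x_i\}|.$$
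Multiply by $\delta^{x_i}$ and sum over deployers and states. Since $\delta^{x_i}\le\delta\cdot\delta^{x_j}$ when $x_j<x_i$, we get
$$0\le\sum_{m\ge0}\delta^mU(m)\le I-\xi Q+2Bq\delta\,Q. \tag{4}$$

*Lying.* On signal $m<\Theta$, ISP $j$ can privately draw $m'$ with the law of its first tick after $m$, talk as if its signal were $m'$, and decline. A blocked ISP can do this too.

Its spillover is nonzero only in states with $\theta=m$. In such a state, the profile $(x_{-j},m')$ has the conditional law of $x(m+1)$ given $x(m)=x$. The deviation therefore raises its weighted spillover by $\kappa\delta^{-m-1}L(m)$, where
$$L(m)=\sum_{i\ne j}\mathbb E\Big[\mathbf 1\{x_j(m)=m\}\,w_i(m,x(m))\big(\phi_i(m+1)-\phi_i(m)\big)\Big].$$
The deviation gives up $U(m)$. Equilibrium thus requires $L(m)\le\delta^{m+1}BF(m)/\kappa$, and so
$$\sum_{m<\Theta}L(m)\le\frac{\delta B}{\kappa}\,Q. \tag{5}$$

**Step 5: Summation by parts.** By the definition of $A_i$,
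$$e_i(x(\theta))=A_i(\theta)-\mathbf 1\{x_i(\theta-1)\ne\theta-1\}\,A_i(\theta-1).$$
The variable $A_i(\theta)$ is a function of $x(\theta)$ and the ticks before $\theta$. Those ticks are independent of $(x(\theta),x(\theta+1))$. Writing $w_i(\theta)$ for $w_i(\theta,x(\theta))$, we obtain
$$\mathbb E[A_i(\theta)\mid x(\theta),x(\theta+1)]=-w_i(\theta).$$
Therefore
$$
\begin{aligned}
\sum_{\theta<\Theta}\mathbb E[\phi_i(\theta)e_i(x(\theta))]
&=-\sum_{\theta<\Theta}\mathbb E[w_i(\theta)\phi_i(\theta)]
+\sum_{\theta<\Theta-1}\mathbb E\big[\mathbf 1\{x_i(\theta)\ne\theta\}\,w_i(\theta)\phi_i(\theta+1)\big]\\
&\le\sum_{\theta<\Theta}\mathbb E\Big[\mathbf 1\{x_i(\theta)\ne\theta\}\,w_i(\theta)\big(\phi_i(\theta+1)-\phi_i(\theta)\big)\Big],
\end{aligned}
$$
where the inequality uses $w_i\ge0$ and $\phi_i\ge0$.

If nobody ticks at $\theta$, then $x(\theta+1)=x(\theta)$. The last integrand thus vanishes unless some $j\ne i$ ticks at $\theta$. Summing over $i$ gives $I\le\sum_{m<\Theta}L(m)$. Together with (4) and (5), this yields
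$$0\le\big(\delta B/\kappa+2Bq\delta-\xi\big)\,Q.$$
By (3), $Q=0$. Almost surely, no ISP in $R$ deploys. ∎

### B. Launch Days

**Proof of Theorem 1.** For (a), apply Lemma 1 with $W=N\setminus H$ and $\Psi(S)=\Phi(H\cup S)$. Its payoff condition holds whatever $H$ does, because $d_i$ is nondecreasing.

For (b), we follow [7]. Among the pure strategy profiles of $N\setminus H$, choose one that maximizes the expected potential of the deployed set $S$. A maximizer exists because this expectation is continuous on a countable product of finite sets. It is an equilibrium, since $\Phi$ is a potential and an ISP's own action does not affect its spillover.

Compare it with the profile in which exactly the unblocked members of $D$ deploy. Let $\mathcal U$ be the event that nobody is blocked. Then
$$\mathbb E\big[\mathbf 1_{\mathcal U}\,(\Phi(H\cup D)-\Phi(S))\big]\le\varepsilon\,(\max\Phi-\min\Phi).$$
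On $\mathcal U$ we have $S\supseteq H$. By uniqueness of $D$, the difference inside the expectation is at least a fixed $g>0$ unless $S=H\cup D$. Take $C=1+(\max\Phi-\min\Phi)/g$. ∎

**Proof of Corollary 1.** The hypothesis gives $\Phi(N)<\Phi(\emptyset)$, so $D\ne N$. ∎

### C. Roadmaps

**Proof of Theorem 2.** We use a standard comparison [20]. Let $P,P'$ be supermodular with $P'-P$ nondecreasing, and let $Y,Y'$ be their largest maximizers. Then $Y\subseteq Y'$, because
$$P'(Y\cup Y')-P'(Y')\ge P(Y\cup Y')-P(Y')\ge P(Y)-P(Y\cap Y')\ge0.$$

For disjoint $X,L\subseteq N\setminus H$, let $Y_z(X,L)$ be the largest maximizer of $Y\mapsto\Phi^z(X\cup Y)$ over $Y\subseteq L$. By the comparison, $Y_z(X,L)$ is nondecreasing in $X$ and in $z$. Adding one ISP $i\notin H\cup L$ to $X$ raises the marginal value of each $j\in L$ by at most $J_j$. Hence
$$Y_z(X\cup i,L)\subseteq Y_{z+1}(X,L). \tag{6}$$

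*The perturbation.* Consider a public history at which wave $W$ has just been named and $z$ further waves remain. Among the ISPs outside $H$, let $X$ be those that have deployed and $L$ those not yet named. Define
$$\Psi(S)=\max_{Y\subseteq L}\Phi^z(X\cup S\cup Y),\qquad S\subseteq W.$$
This function is supermodular: apply the supermodular inequality for $\Phi^z$ to two maximizing sets. At this history, use the perturbation that Lemma 1 gives for $\Psi$. Each ISP then receives spillovers only in its own wave.

*The induction.* We prove the following by induction on $z$. At every such history of positive probability, the eventual deployers in $W\cup L$ almost surely lie in $Y_z(X,W\cup L)$.

Suppose $S\subseteq W$ deploys now, and let $Y\subseteq L$ be the later deployers. If $z=0$, then $Y=\emptyset$. Otherwise $Y\subseteq Y_{z-1}(X\cup S,L)$ by induction, whichever wave is named next. In both cases, monotonicity and (6) give
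$$Y\subseteq Y_z(X\cup S,L),\qquad Y\subseteq Y^i:=Y_z(X\cup(S\setminus i),L)\quad\text{for all }i\in S.$$
The base payoff of $i\in S$ is therefore at most
$$
\begin{aligned}
d_i(H\cup X\cup S\cup Y^i)
&\le\Phi^z(X\cup S\cup Y^i)-\Phi^z(X\cup(S\setminus i)\cup Y^i)\\
&\le\Psi(S)-\Psi(S\setminus i).
\end{aligned}
$$
By Lemma 1, $S$ lies in the largest maximizer $K$ of $\Psi$. Thus
$$S\cup Y\subseteq K\cup Y_z(X\cup K,L).$$
The right side maximizes $\Phi^z(X\cup\cdot)$ over the subsets of $W\cup L$, so it lies in $Y_z(X,W\cup L)$. This completes the induction.

At the first date, $X=\emptyset$, $W\cup L=N\setminus H$ and $z=T-1$, which gives the theorem. ∎

**Proof of Corollary 2.** By (1), each flow that contributes to $\Phi(H\cup S)-\Phi(H)$ has at least $k$ critical ISPs in $S$. These flows together contribute at most $\frac1k\sum_{j\in S}a_j$. Also $J_j\le\alpha a_j$. For nonempty $S$, it follows that
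$$\Phi^{T-1}(S)-\Phi^{T-1}(\emptyset)\le\sum_{j\in S}\Big[a_j\Big(\frac1k+(T-1)\alpha\Big)-c_j\Big]<0.\qquad∎$$

### D. Unrestricted Timing

**Proof of Theorem 3.** Let $G=\lfloor k^{1/T}\rfloor$, so that $G\ge2$ and $G>r$. *Success* means that all $k$ ISPs deploy by date $T$. Call a public history with $\ell$ dates left *large* if at least $G^\ell$ ISPs have not deployed. The initial history is large. At histories that are not large, use no signals or spillovers.

We show by induction on $\ell$ that, from a large history of positive probability, almost surely nobody deploys again. In particular, success is impossible from it. For $\ell=0$ this is immediate.

Let $\ell\ge1$. Choose $G$ disjoint groups of $s=G^{\ell-1}$ undeployed ISPs, indexed by the residues modulo $G$. The induction hypothesis has two consequences on the equilibrium path:

- Success requires that some member of every group deploy at the current date.
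- All later spillovers are zero, since they can arise only at large histories, where nobody deploys.

*States.* Fix $\Theta\ge G$. For each $\theta\in\{0,\dots,\Theta-1\}$ there is a *regular* state of weight $1$. In it, all members of group $g$ observe the integer in $[\theta,\theta+G)$ that is congruent to $g$. Signals below $G-1$ are blocking. ISPs outside the groups receive no signal.

For $\theta\le\Theta-2$, connect regular state $\theta$ to regular state $\theta+1$ by $2s$ steps. Each step changes the signal of one member of group $\theta\bmod G$, called its *mover*. First the members change, one at a time, from $\theta$ to a new blocking signal $\theta^*$. Then they change, one at a time, from $\theta^*$ to $\theta+G$.

Each intermediate signal profile is an *auxiliary* state of weight $\eta\in(0,1)$. It contains a blocked ISP, so success is impossible in it. The blocking probability is at most $G/\Theta+2s\eta$, which we make at most $\varepsilon$.

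*Spillovers.* Let $\kappa=\varepsilon/(kG)$ and $\delta\in(0,1)$. Consider a step between $\theta$ and $\theta+1$ that starts at a profile $y$ of weight $\pi(y)$ and has mover $j$. For each $i$ in the other groups, set
$$\sigma_{ji}(y)=\kappa\,\frac{\eta}{\pi(y)}\,(\theta+G-y_i)\,\delta^{\,y_i-\theta-1}.$$
All other spillovers are zero. Since $\theta<y_i<\theta+G$, these numbers are nonnegative and sum to at most $\varepsilon$. An ISP with a given signal is the mover in at most one step.

*Declining.* Fix a protocol and an equilibrium. Let $F_m(\theta)$ be the expected number of ISPs with signal $m$ that deploy now in regular state $\theta$. Set it to zero if there is no such state or signal. Put
$$F_m=\sum_\theta F_m(\theta),\qquad Q=\sum_m\delta^mF_m,\qquad Q^*=\sum_m\delta^mF_m(m).$$
The probability of success in regular state $\theta$ is at most $F_m(\theta)$ for every $m\in[\theta,\theta+G)$.

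An ISP that is about to deploy can instead decline forever. So on each signal, its expected base payoff from deploying now is nonnegative. Sum this over the $s$ ISPs that can receive signal $m$. Auxiliary states contribute only losses, so
$$F_m\le r\Big(F_m(m)+s\sum_{m-G<\theta<m}F_\theta(\theta)\Big).$$
Multiplying by $\delta^m$ and summing gives
$$Q\le r\,(1+sG\delta)\,Q^*. \tag{7}$$

*Lying.* The mover of a step can talk as if it had its next signal and then decline forever. With signal $\theta^*$ it gives up no base payoff. With signal $\theta$ it gives up a weighted base payoff of at most $rF_\theta$. Add these incentive constraints over the $2s$ steps from $\theta$ to $\theta+1$. The auxiliary states cancel, which leaves
$$\sum_{m=\theta+1}^{\theta+G-1}(\theta+G-m)\,\delta^m\big(F_m(\theta+1)-F_m(\theta)\big)\le\frac{sr}{\kappa\eta}\,\delta^{\theta+1}F_\theta.$$
Sum over $\theta=0,\dots,\Theta-2$, and collect the terms multiplying $\delta^m$ on the left.

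- For $m<G-1$ they vanish, and $F_m=0$, because $m$ is blocking.
- For $G-1\le m\le\Theta-1$ they equal $(G-1)F_m(m)-\sum_{\theta<m}F_m(\theta)=GF_m(m)-F_m$.
- For $m\ge\Theta$ they are at least $-F_m$, and $F_m(m)=0$.

Therefore
$$GQ^*\le\Big(1+\frac{sr\delta}{\kappa\eta}\Big)Q. \tag{8}$$

Since $r<G$, we can fix $\delta$, independently of the protocol and the equilibrium, so that
$$r\,(1+sG\delta)\Big(1+\frac{sr\delta}{\kappa\eta}\Big)<G.$$
Then (7) and (8) force $Q=0$. Success is thus impossible in regular states as well as auxiliary ones. Any ISP that deployed now with positive probability would gain by declining forever, so nobody deploys now. The next history is again large, which completes the induction. ∎

### E. The Two Mechanisms

**Proof of Proposition 1.** Let exactly the unblocked ISPs pledge, and let them deploy exactly when everyone has pledged. Fix an ISP $i$.

If another ISP does not pledge, nobody else deploys, and declining is optimal because $d_i(\emptyset)\le0$. If all the others pledge, $i$ has three options:

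- Not pledging yields at most $0$.
- Pledging and declining yields the spillover minus the deposit, which is at most $0$.
- Pledging and deploying, if $i$ is unblocked, yields at least $d_i(N)>0$.

The prescribed behavior is therefore optimal in every state. ∎

**Proof of Proposition 2.** Construct an equilibrium by backward induction, with each ISP best responding to the public history and its signal. Let $B=\max_{i,S}|d_i(S)|$. We claim that an unblocked ISP deploys whenever all its predecessors have.

Suppose this holds for the ISPs after $i$. If $i$ deploys, all of them follow with probability at least $1-n\varepsilon$. Deploying thus yields at least $d_i(N)-2Bn\varepsilon$. Declining yields at most $n\varepsilon$ in further spillovers. For small $\varepsilon$, deploying is strictly better, which proves the claim. Full deployment therefore fails only if some ISP is blocked, which has probability at most $n\varepsilon$. ∎
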